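\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf{s}}

\begin{document}
\title[Scaled quadratic variation along stopping times]{Scaled quadratic variation along stopping times and the attainable scaling exponents of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
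Along deterministic partitions, a fractional Brownian motion (fBm) with Hurst index $H$ has a non-trivial $\gamma$-scaled quadratic variation only for $\gamma=1-2H$, and its value is $t$. We ask what remains of this when the observation times are stopping times. For every $H\ne\frac12$, the value can be made equal to any continuous adapted increasing matrix process. Whether the exponent can be changed depends on $H$. We identify the threshold for the attainable exponents $\gamma>-H$, and the smallest attainable $p$-variation index, apart from one borderline case. The formula involves a large deviation rate for the persistence probabilities of fBm given its past. The exponent cannot be changed when $0.32\le H\le0.89$, and it can be changed when $H\le0.01$ or $H\ge0.99$. We close with consequences for parameter estimation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

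Suppose that the parameter $\theta\in(0,\infty)^K$ in
\begin{equation}\label{eq:rde}
\rmd y_t=u_t(y_t)\,\rmd t+\sum_{k=1}^K\theta_k\sigma_k(y_t)\,\rmd\mathbf B^k_t,\qquad t\in[0,1],
\end{equation}
is to be recovered from one sampled path, the noise $B$ being an fBm with Hurst index $H$. Leahy and Nilssen \cite{LN} estimate $H$ and $\theta$ by means of the $\gamma$-scaled quadratic variation
\[
\langle x\rangle^{(\gamma)}_t=\lim_{n\to\infty}\sum_{[\tau_i,\tau_{i+1}]\in\pi_n\cap[0,t]}(\tau_{i+1}-\tau_i)^\gamma(x_{\tau_{i+1}}-x_{\tau_i})^2 .
\]
They read $H$ from the exponent $\gamma=1-2H$ at which the limit is non-trivial, and $\theta$ from its value. The weights allow the observation times to be irregular. For Brownian motion these may even be stopping times, and the limit does not change. It is therefore natural to ask the following.

\smallskip
\emph{Which exponents and which values can be produced by an observer of an fBm who decides when to sample, but cannot see the future?}
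\smallskip

Deterministic partitions have been studied since \cite{Gla,KG}; see \cite{Vii} for general criteria. Recent work establishes invariance of the $1/H$-variation under shifts and perturbations of uniform grids \cite{Cont}, and consistent estimation of the variation index on balanced grids \cite{CD}. At the other extreme, if the partition may depend on the whole path, the quadratic variation can be made to vanish \cite{Fre} or, for a sufficiently rough path, to equal any increasing function \cite[Theorem 7.1]{DOS}. Those constructions use the future. The closest result on stopping times is that of Das, {\L}ochowski, Matsuda and Perkowski \cite{DLMP}, who show that the $1/H$-variation along the level crossing times of fBm is a positive constant times $t$. We consider all stopping rules at once.

Our results are as follows.
\begin{enumerate}
\item For $H\ne\frac12$, every continuous adapted process with positive semi-definite increments, started at zero, is the $(1-2H)$-scaled covariation matrix of $B$ along stopping times (Theorem \ref{thm:value}).
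\item Let $K=1$, and let $P_n^\pm$ be the conditional probability, given $(B_t)_{t\le0}$, that $\pm B\le0$ on $[1,e^n]$. Let $I_H(J)$ be the exponential rate of the event that \emph{both} $P_n^+$ and $P_n^-$ are at least $e^{-Jn}$ (Definition \ref{def:rate}), and put
\begin{equation}\label{eq:formula}
\kappa_H=\sup\{J\ge0:\ J+I_H(J)<1\}.
\end{equation}
If $\gamma+2H<\kappa_H$, then $\langle B\rangle^{(\gamma)}$ is infinite along every sequence of stopping time partitions. If $\kappa_H\vee H<\gamma+2H<1$ and $\min_J(J+I_H(J))\ne1$, it can be any continuous adapted increasing process started at zero (Theorems \ref{thm:above} and \ref{thm:below}). This is our main result.
\item We have $\kappa_H=1$ when $\cos^2(\pi H)<H$, so that the exponent cannot be changed. It can be changed when $H\le0.01$, and also in the smooth regime $H\ge0.99$ (Proposition \ref{prop:values}).
\item For $H\ne\frac12$, non-anticipating sampling can steer the estimator of $\theta$ from \cite{LN} to any prescribed value, with a perfect fit (Corollary \ref{cor:theta}).
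\end{enumerate}

We have no closed form for $I_H$, so we do not know the numerical values of $H$ at which the behaviour changes. We also leave open what happens at $\gamma+2H=\kappa_H<1$, in the range $\kappa_H\le\gamma+2H\le H$, and in the borderline case $\min_J(J+I_H(J))=1$, where our two bounds need not meet.

Item (2) is proved for the sums $\sum(\tau_{i+1}-\tau_i)^\gamma|B_{\tau_{i+1}}-B_{\tau_i}|^p$, and so covers $p$-variation along partitions as well. Outside the borderline case, the smallest variation index that an observer can produce is $1\vee(\kappa_H/H)$.

Formula \eqref{eq:formula} can be understood as follows. Following a running maximum, or a running minimum, in tiny steps costs almost nothing. The only risk is that the path leaves in the opposite direction and does not return. The observer can choose the less risky of the two, and is in difficulty only at times when both are risky. The times at which both risks have exponent at most $J$ should form a set of dimension $1-I_H(J)$, and this set cannot be stepped over when its dimension exceeds $J$.

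Section \ref{sec:prelim} collects facts on the prediction of fBm. Section \ref{sec:value} treats the exponent $1-2H$. Section \ref{sec:pers} studies $I_H$, Section \ref{sec:exp} proves the main result, and Section \ref{sec:est} returns to \eqref{eq:rde}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
Let $W$ be a two-sided $\R^K$-valued Brownian motion. Let $(\F_t)_{t\in\R}$ be any filtration satisfying the usual conditions such that the increments of $W$ before $t$ are $\F_t$-measurable and those after $t$ are independent of $\F_t$. We realize the fBm as
\[
B_t=c_H\int_\R\big[(t-r)_+^{H-\frac12}-(-r)_+^{H-\frac12}\big]\rmd W_r,\qquad
c_H^2=\frac{\Gamma(2H+1)\sin(\pi H)}{\Gamma(H+\frac12)^2}.
\]
We write $\delta B_{st}=B_t-B_s$. The $\alpha$-H\"older semi-norm $[B]_\alpha$ on $[0,1]$ is a.s.\ finite for $\alpha<H$. The constants $c,C>0$ may change from line to line.

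\begin{definition}
A \emph{sampling sequence} is a sequence of a.s.\ finite partitions $\pi_n$ of $[0,1]$ by $(\F_t)$-stopping times whose mesh $|\pi_n|$ tends to zero in probability. A process or a sampling sequence is \emph{observable} if it is adapted to, respectively consists of stopping times of, the filtration generated by $(B_t)_{t\ge0}$.
\end{definition}

Our constructions will be observable, while our lower bound holds for all sampling sequences. For a partition $\pi=(\tau_i)$ we write $\Delta_i=\tau_{i+1}-\tau_i$ and $\delta_iB=\delta B_{\tau_i\tau_{i+1}}$. We use the Cameron--Martin theorem, log-concavity and concentration of Gaussian measures \cite{Bog}, and the ergodicity of the scaling $W\mapsto\sqrt2\,W_{\cdot/2}$.

\subsection{Fractional Brownian motion and its predictor}
For $t\ge0$ we have
\begin{equation}\label{eq:split}
\delta B_{s,s+t}=Z_s(t)+m_s(t),\qquad Z_s(t)=c_H\int_s^{s+t}(s+t-r)^{H-\frac12}\rmd W_r ,
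\end{equation}
where $m_s$ is $\F_s$-measurable, and $Z_s$ is independent of $\F_s$ and distributed as $Z_0$. The classical prediction formula \cite{GN,NP} reads
\begin{equation}\label{eq:pred}
m_s(t)=\frac{\cos(\pi H)}{\pi}\int_0^\infty\frac{t^{H+\frac12}}{r^{H+\frac12}(t+r)}\,(B_{s-r}-B_s)\,\rmd r .
\end{equation}
(For the kernels, this is Cauchy's formula for $z^{-H-\frac12}[(w+z)^{H-\frac12}-w^{H-\frac12}]$ on $\mathbb C\setminus(-\infty,0]$.)

Let $\tilde m_s$ be the observable predictor obtained by writing $B_{(s-r)\vee0}$ for $B_{s-r}$ in \eqref{eq:pred}. For $0<s\le1$,
\[
|m_s(t)-\tilde m_s(t)|\le t^{H+\frac12}\int_0^\infty\frac{|B_{-r}|\,\rmd r}{(r+s)^{H+\frac32}}\le\Xi\,s^{-\frac34}t^{H+\frac12},
\qquad \Xi=\int_0^\infty\frac{|B_{-r}|\,\rmd r}{r^{H+\frac34}\vee r^{H+\frac32}}<\infty .
\]
For fixed $\lambda>0$, the event $\Omega_\eps=\{\Xi\eps^{1/8}\le\lambda\}\in\F_0$ has probability tending to one as $\eps\to0$, and
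\begin{equation}\label{eq:obs}
|m_s(t)-\tilde m_s(t)|\le\lambda t^H\quad\text{on }\Omega_\eps,\qquad\sqrt\eps\le s\le1,\quad t\le\eps .
\end{equation}
In both of our constructions, $\eps$ is a negative power of $4$, the first step ends at $\tau_1=\sqrt\eps$, the later steps have length at most $\eps$, and the last step is cut at time $1$.

The remaining facts are stated for one coordinate. Put
\[
\zeta(u)=e^{-Hu}Z_0(e^u),\qquad\mu_s(u)=e^{-Hu}m_s(e^u),\qquad\mu=\mu_0,
\]
and define $\tilde\mu_s$ from $\tilde m_s$ in the same way. The processes $\zeta$ and $\mu$ are independent, stationary and Gaussian. The first is the convolution of a white noise with
$\varphi(u)=c_He^{-u/2}(1-e^{-u})^{H-\frac12}1_{u>0}$.
Its covariance is non-negative, its variance is $v=c_H^2/(2H)$, and its spectral density satisfies
\[
0<\sd_\zeta(x)=c_H^2\left|\frac{\Gamma(\frac12+ix)\Gamma(H+\frac12)}{\Gamma(H+1+ix)}\right|^2\le\sd_0:=\Big(\int\varphi\Big)^2=\frac{\pi\Gamma(2H+1)\sin(\pi H)}{\Gamma(H+1)^2}.
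\]
By \eqref{eq:pred}, $\mu$ is the convolution of $\cos(\pi H)/(2\pi\cosh(u/2))$ with the process $e^{-Hu}B_{-e^u}$, which has the law of $\zeta+\mu$. The Fourier transform of this kernel is $\cos(\pi H)/\cosh(\pi x)$. Hence $\mu$, whose variance is $1-v$, has spectral density
\begin{equation}\label{eq:spec}
\sd_\mu(x)=\frac{\cos^2(\pi H)}{\cosh^2(\pi x)-\cos^2(\pi H)}\,\sd_\zeta(x)\le\Lambda^2\sd_\zeta(x),\qquad\Lambda=|\cot(\pi H)| .
\end{equation}

We also split the past into independent scales. For $j\in\Z$, define $w_j(s)\in C([1,e])$ by
$w_j(s)(r)=e^{-j/2}(W_{s-e^j}-W_{s-e^jr})$.
These paths are continuous in $s$ and, for fixed $s$, i.i.d.\ in $j$. The definition of $B$ gives
\begin{equation}\label{eq:cells}
\mu_s(u)=\sum_{j\in\Z}\Phi[w_j(s)](u-j),\qquad
\Phi[w](u)=c_He^{-Hu}\int_1^e\big[(e^u+r)^{H-\frac12}-r^{H-\frac12}\big]\rmd w(r).
\end{equation}
Integration by parts yields
\begin{equation}\label{eq:decay}
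|\Phi[w](u)|\le Ce^{-2c_0|u|}\|w\|_\infty,\qquad c_0=\tfrac12\min(H,1-H).
\end{equation}
Almost surely $\sup_{s\in[0,1]}\|w_j(s)\|_\infty=O(|j|)$ as $|j|\to\infty$, so \eqref{eq:cells} defines a version that is continuous in $(s,u)$. By discrete approximation, \eqref{eq:split} and the properties stated after it hold when $s\le1$ is a stopping time.

\section{Scaled quadratic variation at the exponent $1-2H$}\label{sec:value}

When $H\ne\frac12$, the predictor takes any prescribed shape at some scale. The idea of using ergodicity to find a scale with a favourable prediction comes from Rogers' arbitrage \cite{Rog}. We use it to prescribe the normalized increments $\xi_i=\Delta_i^{-H}\delta_iB$.

\begin{lemma}\label{lem:steer}
Let $H\ne\frac12$. Let $x$ be an observable right-continuous step process with finitely many deterministic jump times and with values in a finite set $\mathcal X\subset\R^K$. Along some observable sampling sequence, $\sum_i\Delta_i|\xi_i-x_{\tau_i}|^2\to0$ in probability.
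\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$. Let $z_1,\dots,z_N$ be a $\lambda/2$-net of a ball that contains $Z_0(1)$ with probability at least $1-\lambda^4/2$. By continuity, there are dyadic rationals $q_1<\dots<q_N$ in $[1,2)$, close to $1$, such that
\begin{equation}\label{eq:net}
\bbP\big(\min_l|Z_0(q_l)-z_l|>\lambda\big)\le\lambda^4 .
\end{equation}
For $z\in\mathcal X$ and $b>0$ put
\[
e_s(z,b)=|b^{-H}m_s(2b)|\vee\max_l|b^{-H}m_s(bq_l)+z_l-q_l^Hz| ,
\]
and define $\tilde e_s$ from $\tilde m_s$ in the same way. Since $\sd_\mu>0$, the finite-dimensional distributions of $\mu$ are non-degenerate. Thus $\bbP(e_s(z,b)\le\lambda)>0$. By ergodicity of scaling there is an $N'$, independent of $s$ and $\eps$, such that
\[
U_s=\{\text{for some $z\in\mathcal X$, we have $e_s(z,b)>\lambda$ for all $b\in\mathcal B$}\},\qquad\mathcal B=\{\eps2^{-j}:1\le j\le N'\},
\]
has probability at most $\lambda^4$. Choose a dyadic grid $h\Z$ that contains $\sqrt\eps$ and all $b$ and $bq_l$ with $b\in\mathcal B$.

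Suppose that the current sampling time is the grid point $s\ge\sqrt\eps$, and let $z=x_s$. If $\tilde e_s(z,b)>3\lambda$ for all $b\in\mathcal B$, sample next at $s+h$. Otherwise take the largest $b\in\mathcal B$ with $\tilde e_s(z,b)\le3\lambda$. Sample at the first time $s+bq_l$ at which the normalized increment is within $6\lambda$ of $z$, or at $s+2b$ if there is none.

We work on $\Omega_\eps$, where $|e_s-\tilde e_s|\le2\lambda$ by \eqref{eq:obs}. A step of the first kind requires $U_s$. Summing over all grid points and using Cauchy--Schwarz, we see that these steps contribute at most $C\lambda^2$ in expectation, with $C=C(K,\mathcal X)$.

For a step of the second kind, $e_s(z,b)\le5\lambda$. By \eqref{eq:split} and \eqref{eq:net}, it runs until $s+2b$ with conditional probability at most $\lambda^4$, and in that case $|\xi_i|\le b^{-H}|Z_s(2b)|+5$. Its conditional expected contribution is therefore at most $Cb\lambda^2$. The values of $b$ that are used sum to at most $2$.

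Finally, the first and last steps contribute $o(1)$ as $\eps\to0$, by H\"older continuity. Let $\eps\to0$ and then $\lambda\to0$.
\end{proof}

\begin{theorem}\label{thm:value}
Let $H\ne\frac12$. Let $A$ be a continuous observable process of symmetric $K\times K$ matrices with $A_0=0$ and positive semi-definite increments. Along some observable sampling sequence, a.s.\ the mesh tends to zero and
\[
\sum_{\tau_{i+1}\le t}\Delta_i^{1-2H}\,\delta_iB\otimes\delta_iB\longrightarrow A_t\qquad\text{uniformly in }t\in[0,1].
\]
\end{theorem}

\begin{proof}
Fix a small $\ell>0$ and put $x=0$ on $[0,\ell)$. For $j\ge1$, divide $[j\ell,(j+1)\ell)$ into $K$ equal parts. On the $k$th part, let $x$ be the $k$th column of $(K\ell^{-1}\delta A_{(j-1)\ell,j\ell})^{1/2}$. As $\ell\to0$, the integral $\int_0^tx_r\otimes x_r\,\rmd r$ converges uniformly to $A_t$. Rounding $x$ to a large and fine finite set changes this integral by an amount that is small in probability.

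The sum in the statement is $\sum\Delta_i\,\xi_i\otimes\xi_i$. By Lemma \ref{lem:steer} and Cauchy--Schwarz, it can be made uniformly close to the integral in probability. A diagonal subsequence converges almost surely.
\end{proof}

\section{Conditional persistence}\label{sec:pers}

In this section and the next, $K=1$. Molchan \cite{Mol} proved that
\begin{equation}\label{eq:molchan}
\bbP(B\le1\text{ on }[0,R])=R^{-(1-H)+o(1)},\qquad R\to\infty .
\end{equation}
We need such probabilities conditionally on the past, so that the predictor acts as a frozen random barrier. Brownian motion above a frozen random barrier was studied in \cite{MM}.

\subsection{The rate function}
For a compact interval $U$ of integer length and a continuous function $g$, put
\[
\Psi_U(g)=-\log\bbP(\zeta+g\le0\text{ on }U),\qquad\Psi^*_U(g)=\Psi_U(g)\vee\Psi_U(-g).
\]
Thus $P_n^\pm=\exp(-\Psi_{[0,n]}(\pm\mu))$. Let $\|g\|_U^2$ be the sum of $\sup|g|^2$ over the unit intervals that make up $U$. The shift inequality in (iii) below is standard in persistence theory; see \cite{AD}.

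\begin{lemma}\label{lem:psi}
The quantity $\Psi_U(g)$ is finite and has the following properties.
\begin{enumerate}[(i)]
\item It is increasing in $U$, and increasing and convex in $g$.
\item $\Psi_{U\cup U'}(g)\le\Psi_U(g)+\Psi_{U'}(g)$ for adjacent intervals $U,U'$.
\item $\sqrt{2\Psi_U}$ is $1$-Lipschitz along the Cameron--Martin space of $\zeta$.
\item $|\sqrt{\Psi_U(g+f)}-\sqrt{\Psi_U(g)}|\le C\|f\|_U$, with $C=C(H)$.
\end{enumerate}
Properties (ii) and (iv) also hold for $\Psi^*$.
\end{lemma}

\begin{proof}
Convexity follows from log-concavity. Part (ii) is Slepian's inequality \cite{Sle}, since $\zeta$ has non-negative covariance.

For (iii), let $\bbP(\zeta\in E)=e^{-a^2/2}$ and let $f$ have Cameron--Martin norm $b<a$. The Cameron--Martin formula and H\"older's inequality give
$\bbP(\zeta+f\in E)\le\exp(-\frac{a^2}{2q}+\frac{b^2}{2(q-1)})$.
For $q=a/(a-b)$ the right side is $e^{-(a-b)^2/2}$. The opposite bound follows by shifting back.

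For (iv), take $U=[0,n]$ and $\psi=\sum_{j=0}^{n-1}1_{[j-1,j)}\sup_{[j,j+1]}|f|$. Then $|f|\le C\,\varphi*\psi$ on $U$, and $\varphi*\psi$ has Cameron--Martin norm at most $\|\psi\|_{L^2}=\|f\|_U$. Now use (i) and (iii). The same domination gives finiteness, because $\Psi_U(-M)<\infty$ for large constants $M$.
\end{proof}

\begin{definition}\label{def:rate}
For $J\ge0$ let
\[
I_H(J)=\lim_{J'\downarrow J}\,\liminf_{n\to\infty}-\frac1n\log\bbP\big(\Psi^*_{[0,n]}(\mu)\le J'n\big)\in[0,\infty].
\]
With $\sup\emptyset=-\infty$, let
\[
\kappa_H=\sup\{J:J+I_H(J)<1\},\qquad\bar\kappa_H=\sup\{J:J+I_H(J)\le1\}.
\]
\end{definition}

The function $I_H$ is non-increasing and right-continuous, and hence lower semi-continuous. The next lemma replaces the event in its definition by one that depends on finitely many scales and can be repeated independently. Given $L$, call a sequence $(w_j)_{j\in\Z}$ \emph{quiet at} $i$ if $\|w_j\|_\infty\le L^{1/3}e^{c_0|j-i|}$ for all $j$.

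\begin{lemma}\label{lem:block}
Let $J'>J$ and $I_H(J)<I'<\infty$. There are arbitrarily large integers $L$ and closed sets $G=\{\|w_0\|_\infty\le L^{1/3}\}\times G'$ of tuples $(w_0,\dots,w_{L-1})$ such that:
\begin{enumerate}[(i)]
\item $\bbP(G):=\bbP((w_0(0),\dots,w_{L-1}(0))\in G)\ge e^{-I'L}$;
\item on $G$ we have $\|w_j\|_\infty\le L^{1/3}e^{c_0\min(j,L-j)}$ for $0\le j<L$;
\item if a sequence is quiet at $0$ and at $L$, and $(w_0,\dots,w_{L-1})\in G$, then $g=\sum_{j\in\Z}\Phi[w_j](\cdot-j)$ satisfies $\Psi^*_{[0,L]}(g)\le J'L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $J<J_1<J_2<J'$ and $I_H(J)<I_1<I'$. Let $g^\circ$ be the part of $g$ with $1\le j\le L-1$. If the sequence is quiet at $0$ and $L$, then \eqref{eq:decay} bounds $|g-g^\circ|(u)$ by $CL^{1/3}(e^{-2c_0u}+e^{-2c_0(L-u)})$ on $[0,L]$. By Lemma \ref{lem:psi}(iv),
\begin{equation}\label{eq:leak}
\Big|\sqrt{\Psi^*_{[0,L]}(g)}-\sqrt{\Psi^*_{[0,L]}(g^\circ)}\Big|\le CL^{1/3}.
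\end{equation}
Define $G$ by (ii) and the condition $\Psi^*_{[0,L]}(g^\circ)\le J_2L$. This set is closed, has the stated product form, and satisfies (iii) for large $L$.

For (i), take $n$ large with $\bbP(\Psi^*_{[0,n]}(\mu)\le J_1n)\ge e^{-I_1n}$. Put $\omega_i=\sup_je^{-c_0|j-i|}\|w_j(0)\|_\infty$. Then
\[
\sum_{i=0}^n\omega_i^2\le C\sum_je^{-2c_0\operatorname{dist}(j,[0,n])}\|w_j(0)\|_\infty^2 .
\]
The norms are i.i.d.\ with Gaussian tails. By Chernoff's bound, for a suitable $C_1$ the sum exceeds $C_1n$ with probability at most $e^{-(I_1+1)n}$. When it does not, there are integers $i_1\in[0,\sqrt n]$ and $i_2\in[n-\sqrt n,n]$ with $\omega_{i_1},\omega_{i_2}\le Cn^{1/4}$.

Consequently, for some deterministic pair $(i_1,i_2)$ and $L=i_2-i_1$, the following has probability at least $cn^{-1}e^{-I_1n}$: the sequence is quiet at $i_1$ and $i_2$, and $\Psi^*_{[i_1,i_2]}(\mu)\le J_1n$. Since $L/n\to1$, shifting the indices by $i_1$ and using \eqref{eq:leak} gives (i).
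\end{proof}

\begin{proposition}\label{prop:convex}
The function $I_H$ is convex. Hence $\kappa_H=\bar\kappa_H$ unless $\min_J(J+I_H(J))=1$.
\end{proposition}

\begin{proof}
For $l=1,2$, take $J_l'>J_l$ and $I_l'>I_H(J_l)$, and let $(L_l,G_l)$ be given by Lemma \ref{lem:block}. Cover $[0,n]$, where $n=n_1L_1+n_2L_2$, by a row of $n_1$ blocks of length $L_1$ followed by a row of $n_2$ blocks of length $L_2$. Require that the noise in each block lies in the corresponding $G_l$, and that $\|w_j(0)\|_\infty\le e^{c_0\operatorname{dist}(j,[0,n])}$ for the remaining $j$. This has probability at least $c\exp(-\sum_lI_l'n_lL_l)$.

If the noise outside row $l$ is replaced by zero, the sequence is quiet at all block ends of that row. Then $\Psi^*$ over the row is at most $J_l'n_lL_l$, by Lemmas \ref{lem:block}(iii) and \ref{lem:psi}(ii). As in \eqref{eq:leak}, restoring the noise changes its square root by an amount bounded independently of $n$. Thus $\Psi^*_{[0,n]}(\mu)\le\sum_lJ_l'n_lL_l+O(\sqrt n)$. Let $n\to\infty$ with $n_1L_1/n$ converging, and then let $J_l'\downarrow J_l$ and $I_l'\downarrow I_H(J_l)$. This proves convexity.

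If the minimum exceeds $1$, both sets in Definition \ref{def:rate} are empty. If it is below $1$, convexity shows that they have the same closure.
\end{proof}

\subsection{Bounds on the threshold}

\begin{proposition}\label{prop:values}
\begin{enumerate}[(i)]
\item If $\cos^2(\pi H)<H$, in particular if $0.32\le H\le0.89$, then $\kappa_H=\bar\kappa_H=1$.
\item If $H\ge0.99$, then $\bar\kappa_H<1$. If $H$ is sufficiently close to $1$, then $\bar\kappa_H<H$.
\item If $H\le0.01$, then $\bar\kappa_H=-\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:spec}, the Cameron--Martin norm for $\zeta$ is at most $\Lambda$ times that for $\mu$. By Lemma \ref{lem:psi}(iii) and Gaussian concentration, $Y_n=(2\Psi_{[0,n]}(\mu))^{1/2}$ and its median $M_n$ satisfy
\[
\bbP(|Y_n-M_n|\ge x)\le2e^{-x^2/(2\Lambda^2)} .
\]
(For $H=\frac12$, $Y_n$ is constant.) The norm $\|e^{-H\cdot}\|_{[0,n]}$ is bounded in $n$, so Lemma \ref{lem:psi}(iv) gives
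\[
\bbP(B\le1\text{ on }[0,e^n])\le\E e^{-\frac12(Y_n-C)_+^2}\le C(1+M_n)\exp\Big(-\frac{(M_n-C)_+^2}{2(1+\Lambda^2)}\Big).
\]
For the second inequality, split according to the integer part of $(M_n-Y_n)_+$ and use $x^2/\Lambda^2+(y-x)^2\ge y^2/(1+\Lambda^2)$.

By \eqref{eq:molchan}, $\limsup M_n^2/(2n)\le J_0:=(1-H)/\sin^2(\pi H)$. By concentration and the symmetry of $\mu$, we get $I_H(J)=0$ for $J>J_0$. The hypothesis says that $J_0<1$.

(ii) If $\zeta+g\le0$ on $[0,n]$, then $\int_0^ng_+\zeta\le-\int_0^ng_+^2$. The left side is a centred Gaussian variable of variance at most $\sd_0\int_0^ng_+^2$. Applying this to $\pm g$ gives
$\Psi^*_{[0,n]}(g)\ge\frac1{4\sd_0}\int_0^ng^2$.

The eigenvalues $\lambda_j$ of the covariance operator of $\mu$ on $L^2(0,n)$ sum to $(1-v)n$ and are at most $\Lambda^2\sd_0$. For $q>0$ we have $\E\exp(-q\Psi^*_{[0,n]}(\mu))\le\prod_j(1+q\lambda_j/(2\sd_0))^{-1/2}$. Markov's inequality and concavity of the logarithm yield
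\begin{equation}\label{eq:I1}
I_H(1)\ge\frac{1-v}{2\Lambda^2\sd_0}\log\Big(1+\frac{q\Lambda^2}2\Big)-q .
\end{equation}
Also $\bar\kappa_H\le1-I_H(1)$, because $I_H$ is non-increasing.

For $H\ge0.99$ we have $\sin(\pi H)\le0.0315$, $\Gamma(2H+1)\le2$, $\Gamma(H+1)\ge0.995$ and $\Gamma(H+\frac12)\ge0.88$. Hence $\sd_0\le0.21$ and $v\le0.05$. The derivative of the right side of \eqref{eq:I1} at $q=0$ is $(1-v)/(4\sd_0)-1>0$, so $I_H(1)>0$.

As $H\to1$, we have $\Lambda^{-1}\sim\pi(1-H)$ and $\sd_0\sim2\pi^2(1-H)$. The choice $q=1-H$ gives $I_H(1)\ge(\frac14+o(1))(1-H)\log\frac1{1-H}$, which eventually exceeds $1-H$.

(iii) By convexity, $\Psi^*_U(g)\ge\Psi_U(0)$. That the persistence exponent of $\zeta$ diverges as $H\to0$ is due to Aurzada and Kilian \cite{AK}; here is an explicit bound. Let $\Sigma$ be the covariance matrix of $(\zeta(j/5))_{1\le j\le5n}$. The kernel $\varphi$, and hence the covariance of $\zeta$, is decreasing on $(0,\infty)$, and $\sd_0\le2H\pi^2v$. So the row sums of $\Sigma$ are at most $v+5\sd_0\le2v$. Each entry of the vector has conditional variance, given the earlier ones, at least
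$\int_0^{1/5}\varphi^2=v(1-e^{-1/5})^{2H}\ge0.96v$.
Comparing its density with that of $\mathcal N(0,2v\,\mathrm{Id})$, we obtain
\[
e^{-\Psi_{[0,n]}(0)}\le2^{-5n}(2/0.96)^{5n/2}\le e^{-1.6n}.
\]
Thus $I_H=\infty$ on $[0,1]$.
\end{proof}

\section{The attainable scaling exponents}\label{sec:exp}

For $\gamma\in\R$ and $p>0$ put
\[
V^\pi_t=\sum_{\tau_{i+1}\le t}\Delta_i^\gamma|\delta_iB|^p,\qquad\kappa=\gamma+pH .
\]
If $\kappa>1$, then $V_1^\pi\to0$ as $|\pi|\to0$, by H\"older continuity. We consider $\kappa<1$.

\subsection{Sampling above the threshold}

\begin{theorem}\label{thm:above}
Let $p>1$ and $\bar\kappa_H\vee H<\kappa<1$. Let $A$ be a continuous non-decreasing observable process with $A_0=0$. Along some observable sampling sequence, $V^{\pi_n}\to A$ uniformly on $[0,1]$, almost surely.
\end{theorem}

\begin{proof}
\emph{Step 1: safe times.} By lower semi-continuity, there is $\rho\in(0,\frac14)$ with $J+I_H(J)\ge1+3\rho$ on $[\kappa,2]$. Put $X=2\wedge n^{-1}\Psi^*_{[0,n]}(\mu)$. Dividing $[\kappa,2]$ into intervals of length at most $\rho/2$, we find that for large $n$,
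\begin{equation}\label{eq:laplace}
\E e^{-n(X\vee\kappa)}\le e^{-(1+2\rho)n}.
\end{equation}
Let $U=[\log\eps-n,\log\eps]$. For $s\in[\sqrt\eps,1]$, let $\varsigma_s\in\{-1,1\}$ maximize $\Psi_U(\varsigma\tilde\mu_s)$, with $\varsigma_s=1$ in case of a tie. Put $\tilde X_s=2\wedge n^{-1}\Psi_U^*(\tilde\mu_s)$, and call $s$ \emph{safe} if $\tilde X_s>\kappa$. The event
\[
F_s=\{\varsigma_s\delta B_{s,s+t}\le\lambda t^H\text{ for all }t\in[\eps e^{-n},\eps]\}
\]
has conditional probability $\exp(-\Psi_U(\varsigma_s\mu_s-\lambda))$ given $\F_s$.

By Lemma \ref{lem:psi}(iv), changing $g$ by at most $2\lambda$ on $U$ changes $2\wedge n^{-1}\Psi_U(g)$ by at most $C\lambda$. Fix $\lambda$ with $2C\lambda\le\rho$. On $\Omega_\eps$, by \eqref{eq:obs}, $\tilde X_s$ is within $C\lambda$ of a variable with the law of $X$, and $\bbP(F_s\mid\F_s)\le e^{-n(\tilde X_s-C\lambda)}$. Hence \eqref{eq:laplace} gives
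\begin{equation}\label{eq:safe}
\bbP(\Omega_\eps,\ s\text{ unsafe})\le e^{(\kappa-1-\rho)n},\qquad
\bbP(\Omega_\eps,\ s\text{ safe},\ F_s)\le e^{-(1+\rho)n}.
\end{equation}

\emph{Step 2: the sampling rule.} Let $h$ be the largest power of $2$ not exceeding $e^{-(1+\rho/2)n}$, and let $r=e^{-1/h}$. Suppose that the current sampling time $\tau\ge\sqrt\eps$ lies in the cell $[s,s+h)$, where $s\in h\Z$.
\begin{enumerate}[(a)]
\item If $V_\tau^\pi<A_\tau$, sample next at $s+h$.
\item If $V_\tau^\pi\ge A_\tau$ and $s$ is unsafe, sample next at $s+h$.
\item If $V_\tau^\pi\ge A_\tau$ and $s$ is safe, sample when $\varsigma_s\delta B_{\tau t}$ first reaches $r$, or at $s+\eps$ if that is earlier.
\end{enumerate}
This rule is observable, and by continuity of $B$ it produces a finite partition.

\emph{Step 3: steps (b) and (c) are negligible.} Choose $\alpha<H$ such that
\[
(1+\rho/2)\alpha>H,\qquad(1+\rho/2)(\gamma+p\alpha)>\kappa,\qquad\gamma+p\alpha>\alpha .
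\]
Keep $\eps$ fixed, work on $\Omega_\eps$, and let $n\to\infty$. There is at most one step (b) in each unsafe cell. By \eqref{eq:safe}, the expected number of such cells is at most $2e^{(\kappa-\rho/2)n}$. Each such step contributes at most $[B]_\alpha^pe^{-\kappa n}$, so their total tends to zero in probability.

Also by \eqref{eq:safe}, outside an event of vanishing probability, $F_s$ occurs at no safe grid point, and $[B]_\alpha h^\alpha+r\le\lambda(\eps e^{-n})^H$. Since $h<\eps e^{-n}$ for large $n$, every step (c) then reaches its level, unless it is cut at time $1$. Such a step has $|\delta_iB|=r$ and $\Delta_i\ge(r/[B]_\alpha)^{1/\alpha}$.

The steps (c) that start in one cell are consecutive and move $B$ in the same direction. So there are at most $1+[B]_\alpha/r$ of them. Apart from the last step of the partition, all steps (c) together contribute at most
\[
h^{-1}\big(1+[B]_\alpha/r\big)\,r^p\max\big\{1,(r/[B]_\alpha)^{\gamma/\alpha}\big\}.
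\]
This tends to zero, because $p>1$ and $p-1+\gamma/\alpha>0$.

\emph{Step 4: tracking $A$.} Put $\ell=\sqrt\eps$. Every term of $V^\pi$ is at most $[B]^p_\alpha\ell^{\gamma+p\alpha}$. Considering the last step (a) completed by time $t$, if there is one, we obtain
\[
V_t^\pi\le A_t+3[B]_\alpha^p\ell^{\gamma+p\alpha}+o(1),
\]
where $o(1)$ tends to zero in probability, uniformly in $t$.

For the lower bound, recall that $\kappa<1$. By scaling and the ergodic theorem, with probability tending to one, the sum along $h\Z$ over each interval $[j\ell,(j+1)\ell]\subset[0,1]$ exceeds $A_1$. Let $t\ge4\ell$. If a step (b) or (c) starts in $[t-3\ell,t]$, then $V_t^\pi\ge A_{t-3\ell}$. Otherwise $\pi$ agrees with $h\Z$ on $[t-2\ell,t]$, and $V_t^\pi\ge A_1$. So $V_t^\pi\ge A_{(t-4\ell)_+}$ for all $t$.

Let $\eps\to0$ with $n=n(\eps)$ large enough, and pass to an a.s.\ convergent subsequence.
\end{proof}

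\subsection{Divergence below the threshold}
We first construct a set of times from which the path has a good chance of escaping in either direction. The construction uses the second moment and energy methods familiar from the study of exceptional times of Brownian motion \cite{MP}.

\begin{lemma}\label{lem:set}
Let $\rho,\eta>0$ and $J+I_H(J)<1-2\rho$. There are a number $D\in[J+2\rho,1]$ and a closed, progressively measurable random set $S\subset[0,1]$, which is a function of $W$, with the following properties.
\begin{enumerate}[(i)]
\item For every stopping time $\sigma\le1$, either sign, and $0<r^{1/H}\le t_1\le1$,
\[
\bbP\big(\pm\delta B_{\sigma,\sigma+t}\le r/2\text{ for all }t\le t_1\mid\F_\sigma\big)\ge c\,(r^{1/H}/t_1)^{J+\rho}\quad\text{on }\{\sigma\in S\}.
\]
\item For $h\le1$, the expected number of intervals $[jh,(j+1)h]$ that meet $S$ is at most $Ch^{-D-\eta}$.
\item Let $a>0$ satisfy $a+\rho H<D$. On an event $\Omega_*\in\sigma(W)$ of positive probability, $S$ carries a probability measure $\nu$ with
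\[
\mathcal E(\nu):=\iint|s-s'|^{-a}|B_s-B_{s'}|^{-\rho}\,\nu(\rmd s)\nu(\rmd s')<\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:block} with $J'=J+\rho$ and $I'=1-J-2\rho$, and define $D$ by $\bbP(G)=e^{-(1-D)L}$. Say that $s$ passes level $0$ if $\|w_j(s)\|_\infty\le L^{1/3}e^{c_0j}$ for all $j\ge0$. Say that it passes level $k\ge1$ if
\[
(w_{-kL}(s),\dots,w_{-kL+L-1}(s))\in G .
\]
For fixed $s$ these events are independent. Take $L$ so large that $e^{\eta L}\ge4$ and level $0$ is passed with probability at least $\frac12$. Constants may now depend on $L$. Let $S_n$ be the closed set of $s\in[0,1]$ that pass levels $0,\dots,n$, and let $S=\bigcap_nS_n$. These sets are progressive, since each $w_j(\cdot)$ is continuous and adapted.

(i) If $\sigma\in S$, the sequence $(w_j(\sigma))$ is quiet at $-kL$ for every $k\ge0$. Hence
\[
\Psi^*_{[-kL,-(k-1)L]}(\mu_\sigma)\le(J+\rho)L\quad\text{for all }k\ge1 .
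\]
Also $|m_\sigma(t)|\le Ct^H$ for $t\le1$, by \eqref{eq:decay}. Let $t_0$ be the largest number $e^{-kL}$ not exceeding $c_1r^{1/H}$. For small $c_1$, the required inequality holds on $[0,t_0]$ with conditional probability at least $\frac12$. The range $[\log t_0,\log t_1]$ is covered by at most $1+L^{-1}\log(t_1/t_0)$ levels. Slepian's inequality for $Z_\sigma$ gives (i).

(ii) Let $G_b$ be the event that $(w_1(s),\dots,w_{L-1}(s))\in G'$ for some $s\in[0,b]$. Since $G'$ is closed, $\bbP(G_b)$ decreases to $\bbP(G')\le2\bbP(G)$ as $b\downarrow0$. Fix $b\le1$ with $\bbP(G_b)\le4\bbP(G)$. The event $G_b$ depends only on the increments of $W$ in $[-e^L,-1]$.

If $S$ meets $[s,s+be^{-nL}]$, then a shifted and rescaled copy of $G_b$ occurs at each of the levels $1,\dots,n$. These copies are independent. The probability is therefore at most $(4\bbP(G))^n\le e^{-(1-D-\eta)nL}$, which gives (ii).

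(iii) Let $\nu_n=\bbP(G)^{-n}1_{S_n}(s)\,\rmd s$, so that $\E\nu_n([0,1])\ge\frac12$. Take $s<s'=s+t$, and let $k$ be the least integer with $e^{-kL}\le t/2$. We keep all the conditions at $s$, and only the levels greater than $k$ at $s'$. The former depend on the noise before $s$, and the latter on the noise in $[s+t/2,s']$.

The noise in $[s,s+t/2]$ is independent of both. It contributes to $\delta B_{ss'}$ a Gaussian term of variance $ct^{2H}$. As $\rho<1$, we obtain
\[
\bbP(G)^{-2n}\,\E\big[1_{S_n}(s)1_{S_n}(s')|\delta B_{ss'}|^{-\rho}\big]\le C\bbP(G)^{-k}t^{-\rho H}\le Ct^{D-1-\rho H}.
\]
Without the factor $|\delta B_{ss'}|^{-\rho}$, the bound is $Ct^{D-1}$. So $\E\mathcal E(\nu_n)$ and $\E\nu_n([0,1])^2$ are bounded in $n$.

By the Paley--Zygmund and Markov inequalities, for a large $C_1$ the events $\{\nu_n([0,1])\ge\frac14,\ \mathcal E(\nu_n)\le C_1\}$ have probabilities bounded away from zero. Let $\Omega_*$ be their limit superior. On $\Omega_*$, take a weak limit point of the corresponding normalized measures. It is carried by $S$, and it has finite energy by lower semi-continuity.
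\end{proof}

\begin{theorem}\label{thm:below}
Let $p>0$ and $\kappa<\kappa_H$. Along every sampling sequence, and for all $0\le s<t\le1$, we have $V_t^{\pi_n}-V_s^{\pi_n}\to\infty$ in probability.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} We may assume that $\gamma\le0$. Indeed, if $\gamma>0$, then
$\Delta_i^\gamma|\delta_iB|^p\ge[B]_\alpha^{-\gamma/\alpha}|\delta_iB|^{p+\gamma/\alpha}$,
and we can take $\alpha$ close to $H$. We may also assume that $\kappa>0$, since increasing $\gamma$ decreases every term, and $\kappa_H$ is positive whenever it is finite.

Choose $J>\kappa$ and $\rho>0$ with $J+I_H(J)<1-2\rho$, and put
\[
\beta=\frac{\rho}{2+|\gamma|+p},\qquad\beta'=\frac{\beta\rho}2,\qquad\eta=\frac{\rho H\beta'}4,\qquad\alpha=H-\eta .
\]
Take $D$ and $S$ from Lemma \ref{lem:set}, and take $\Omega_*$ and $\nu$ for $a=D-\eta-\rho H>0$. Fix $M>0$ and a partition $\pi$ by stopping times. The constants below do not depend on $\pi$. By Lemma \ref{lem:set}(ii),
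\begin{equation}\label{eq:count}
\E\#\{i:\ \Delta_i\ge h,\ [\tau_i,\tau_{i+1}]\cap S\ne\emptyset\}\le Ch^{-D-\eta}.
\end{equation}

\emph{Step 2: the path is rarely far from the last sample at a time of $S$.} For $h\le1$ let $r=h^{H(1+\beta')}$, and define the stopping times
\[
\sigma_i=\inf\{s\ge\tau_i:\ s\in S,\ |\delta B_{\tau_is}|\ge r\}.
\]
Call the $i$th interval \emph{marked} if $\sigma_i\le\tau_{i+1}$ and $V^\pi_{\tau_i}\le M$. This event belongs to $\F_{\sigma_i}$, and on it $\sigma_i\in S$. Let $N_h$ be the number of marked intervals.

Say that a marked interval \emph{escapes} if $|B-B_{\tau_i}|\ge r/2$ throughout $[\sigma_i,\sigma_i+h^{1-\beta}]$. By Lemma \ref{lem:set}(i), this has conditional probability at least $ch^{(\beta+\beta')(J+\rho)}$. An escaping interval either has length greater than $h^{1-\beta}$, or contributes to $V^\pi$ at least
\[
h^{(1-\beta)\gamma}(r/2)^p\ge2^{-p}h^{\kappa+(|\gamma|+p)\beta}.
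\]
Intervals of the first kind meet $S$ and are counted by \eqref{eq:count}. Because $V^\pi_{\tau_i}\le M$, there are at most $1+2^pMh^{-\kappa-(|\gamma|+p)\beta}$ of the second kind. Therefore
\begin{equation}\label{eq:marked}
\E N_h\le Ch^{-(\beta+\beta')(J+\rho)}\Big(h^{-(1-\beta)(D+\eta)}+h^{-\kappa-(|\gamma|+p)\beta}\Big)\le Ch^{-D-\eta+\beta'}.
\end{equation}
For the last inequality, use $J+\rho\le D-\rho<1$. The two powers of $1/h$ are then at most $D+\eta-\beta\rho+\beta'$ and $J+\rho$, respectively.

\emph{Step 3: covering $S$.} For an interval that meets $S$, let $o_i$ be the maximum of $|\delta B_{\tau_is}|$ over $s\in S\cap[\tau_i,\tau_{i+1}]$. Let $Q^\pi=\sum_i\Delta_i^ao_i^\rho$, the sum running over these intervals. On $\Omega_*$, the measure $\nu$ has no atoms, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cover}
1=\Big(\sum_i\nu([\tau_i,\tau_{i+1}])\Big)^2\le2^\rho\,\mathcal E(\nu)\,Q^\pi .
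\end{equation}

Now work on $E=\{V_1^\pi\le M,\ [B]_\alpha\le M,\ |\pi|\le\eps\}$, and consider the terms of $Q^\pi$ with $h/2<\Delta_i\le h$. If the interval is not marked, then $o_i<r$ and the term is at most $h^{D+3\eta}$. If it is marked, the term is at most $Ch^{a+\rho\alpha}\le Ch^{D-2\eta}$. By \eqref{eq:count} and \eqref{eq:marked}, the expected total of these terms on $E$ is at most $C(h^{2\eta}+h^{\beta'-3\eta})\le Ch^\eta$. Summing over dyadic $h<2\eps$ gives
\[
\E[1_EQ^\pi]\le C\eps^\eta .
\]
The variable $\mathcal E(\nu)$ is finite and does not depend on $\pi$. Comparison with \eqref{eq:cover} shows that, along every sampling sequence, $V_1^{\pi_n}\to\infty$ in probability on $\Omega_*$.

\emph{Step 4: full probability.} For $2^{-k}<t-s$, apply this conclusion to the Brownian motion $2^{k/2}(W_{s+2^{-k}\cdot}-W_s)$ and to the traces of the partitions on $[s,s+2^{-k}]$. The terms created at the two ends tend to zero, since $\kappa>0$. Thus $V_t^{\pi_n}-V_s^{\pi_n}\to\infty$ in probability on the $k$th rescaled copy of $\Omega_*$. By ergodicity of scaling, the union of these copies has probability one.
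\end{proof}

Combining the two theorems with Propositions \ref{prop:convex} and \ref{prop:values}, we obtain the following.

\begin{corollary}
Let $\gamma_*$ be the infimum of the $\gamma>-H$ for which $\langle B\rangle_1^{(\gamma)}$ exists and is finite along some sampling sequence. Let $p_*$ be the infimum of the $p>1$ for which the same holds for the $p$-variation. If $\min_J(J+I_H(J))\ne1$, then
\[
\gamma_*=(\kappa_H\vee H)-2H,\qquad p_*=\frac{\kappa_H\vee H}{H}.
\]
Without this assumption, $(\gamma_*,p_*)=(1-2H,1/H)$ when $\cos^2(\pi H)<H$. Both numbers are strictly smaller when $H\ge0.99$. Finally, $(\gamma_*,p_*)=(-H,1)$ when $H\le0.01$ or $H$ is sufficiently close to $1$.
\end{corollary}

\section{Consequences for fractional diffusions}\label{sec:est}

Let $H\in(\frac13,1)$, and let $y$ solve \eqref{eq:rde} pathwise in the sense of \cite{LN}. For $f\in C^2$ write $\sigma_k[f]=\sigma_k\cdot\nabla f$. The definition of a solution and Taylor's formula give, for $\alpha<H$ close to $H$,
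\begin{equation}\label{eq:controlled}
\delta f(y)_{st}=\sum_k\theta_k\sigma_k[f](y_s)\,\delta B^k_{st}+O(|t-s|^{2\alpha\wedge1}).
\end{equation}
Since $2\alpha\wedge1>H$, the remainder has zero $\gamma$-scaled quadratic variation along all partitions with vanishing mesh, for $\gamma$ in a neighbourhood of $1-2H$.

The estimator of \cite{LN} fits the numbers $\langle f_m(y)\rangle_1^{(1-2H)}$ by $\sum_kX^{mk}\theta_k^2$ in the least squares sense, where $X^{mk}=\int_0^1\sigma_k[f_m]^2(y_r)\,\rmd r$. Both quantities are approximated by sums along the partition.

\begin{corollary}\label{cor:theta}
Let $H\ne\frac12$ and $\theta'\in[0,\infty)^K$. Along some observable sampling sequence, a.s., for all $f\in C^2$ and $t\in[0,1]$,
\[
\langle f(y)\rangle_t^{(1-2H)}=\sum_k(\theta_k')^2\int_0^t\sigma_k[f]^2(y_r)\,\rmd r .
\]
If the columns of $X$ are linearly independent, the estimator converges to $\theta'$ and its residual converges to zero.
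\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:value} with $A_t=t\operatorname{diag}((\theta_k'/\theta_k)^2)$. The discrete covariations converge uniformly and have uniformly bounded total variation, so their integrals against continuous functions converge. As in \cite{LN}, the formula now follows by squaring \eqref{eq:controlled}. The last claim follows from the continuity of the least squares solution.
\end{proof}

In contrast, the Hurst index can be recovered without knowledge of the sampling rule whenever $\kappa_H=1$.

\begin{corollary}
Let $K=1$ and $\kappa_H=1$, which holds for $\frac13<H\le0.89$. Along any sampling sequence, put
\[
\hat\gamma_n=\inf\Big\{\gamma:\ \sum_i\Delta_i^\gamma\big(\delta f(y)_{\tau_i\tau_{i+1}}\big)^2\le1\Big\}.
\]
Then $\frac12(1-\hat\gamma_n)\to H$ in probability on the event that $\sigma_1[f](y)$ does not vanish identically.
\end{corollary}

\begin{proof}
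The sum is non-increasing in $\gamma$. For $\gamma>1-2H$ it tends to zero, by H\"older continuity. On the given event, $|\sigma_1[f](y)|$ is bounded below on some interval with rational ends. For $\gamma$ slightly smaller than $1-2H$, the sum therefore diverges in probability, by \eqref{eq:controlled} and Theorem \ref{thm:below}.
\end{proof}

\end{document}
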